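\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\vg}{\bm{g}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{\zeta}}
\newcommand{\tx}{\widetilde{\bm{x}}}
\newcommand{\hg}{\widehat{\bm{g}}}
\newcommand{\hr}{\widehat{\bm{r}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\debS}{\textnormal{\texttt{DEBORA-S}}}
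\newcommand{\debH}{\textnormal{\texttt{DEBORA-H}}}

\title{A Short Proof of Replicability in Constrained Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner is \emph{replicable} if two runs that share their internal randomness, but not their observations, are likely to make identical decisions. \citet{bollini} proved that this is compatible with $\tO(\sqrt T)$ regret in stochastic multi-armed bandits with \emph{soft} or \emph{hard} constraints. We give a short proof of their result, whose only external tools are the inequalities of Hoeffding and Azuma. We round a \emph{fixed table} of empirical means, defined without reference to the learner. Two runs share the entire table with high probability, so every learner that sees its data only through the table is replicable. The resulting constrained bounds are smaller than the original ones by a factor of $K$, the number of actions, and the bound for hard constraints has no additive term. One further lemma recovers the guarantees of the original constrained algorithms.
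\end{abstract}

\section{Introduction}

An experiment is more convincing when repeating it on new data gives the same outcome. \citet{impagliazzo} turned this requirement into a property of algorithms, now called \emph{replicability}, and \citet{esfandiari} brought it to the \emph{multi-armed bandit} (MAB) problem. There it asks that two runs with a common random seed and independent observations agree, with probability at least $1-\rho$, in all of the $T$ rounds.

\citet{bollini} studied replicability in \emph{constrained} MABs, where each of $K$ actions produces $m$ costs in addition to a reward. Their main result has two parts, both holding with probability at least $1-\delta$ for $0<2\delta<\rho<1$. With \emph{soft} constraints, a $\rho$-replicable algorithm keeps both the regret and the cumulative positive violation below\footnote{Throughout, $\tO(\cdot)$ omits factors polynomial in $\log(mKT)$, and asymptotic bounds are stated for $\delta\le 1/2$.}
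\begin{equation}\label{eq:original}
\tO\left(\frac{\log(1/\delta)}{\rho-2\delta}\,mK^2\sqrt{KT}\right).
\end{equation}
With \emph{hard} constraints, given a strategy that is safe by a margin $\lambda_{\min}$, a $\rho$-replicable algorithm is safe in every round. Its regret is at most \eqref{eq:original} divided by $\lambda_{\min}$, plus an additive term that their analysis bounds by $\tO\big(m^2K^5\log(1/\delta)\lambda_{\min}^{-6}(\rho-2\delta)^{-2}\big)$.

Their proof follows two runs through a sequence of epochs whose lengths depend on the data. This leads to the question of this paper: \emph{can replicability be proved without following the learner at all?} It can, and the rest of the argument then reduces to three short lemmas.

\subsection{Original Contributions}

We prove both parts of the result (Theorems~\ref{th:soft} and~\ref{th:hard}) with \eqref{eq:original} replaced by
\begin{equation}\label{eq:ours}
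\tO\left(\frac{\log(1/\delta)}{\rho}\,mK\sqrt{KT}\right).
\end{equation}
There is no additive term, and no relation between $\rho$ and $\delta$ is required. The complete proofs are in Appendices~\ref{app:warm}--\ref{app:hard}. They are simpler than the original ones in two main ways.

The first concerns \emph{replicability}. The original constrained algorithms re-estimate all means whenever some action doubles its counter, so the sample sizes at which they round are random. One must then count the epochs and couple two runs epoch by epoch, although the same samples are used repeatedly. We round the means of an action only when its own counter is a power of two. All numbers that could ever be needed then form a table with $(m+1)K\lceil\log_2T\rceil$ entries, each computed from a fixed number of i.i.d.\ samples. A variance bound and a union bound show that two runs have the same table. Neither epochs nor conditioning on past agreement is needed, and we invoke no theorem on replicable estimation. The same change saves the factor $K$.

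The second concerns \emph{hard constraints}. The original regret analysis has eight auxiliary lemmas. It divides the rounds into three classes, and uses a second martingale argument and a reverse Markov inequality. We mix the safe strategy into the optimistic one with \emph{odds} equal to the confidence width divided by the margin. Safety and regret then follow from one displayed inequality each, in every round alike. This step adapts a known idea, credited below.

Our algorithms differ from the original \debS{} and \debH{} in the timing and tuning of the rounding and in the mixing weight. Section~\ref{sec:original} shows that the original guarantees for these two algorithms also follow from our lemmas. That section is not needed for Theorems~\ref{th:soft} and~\ref{th:hard}.

\subsection{Related Works}

The closest work is that of \citet{bollini}, and we know of no other proof of their constrained results. We keep their overall design, which combines rounded estimates, optimism, and mixing with a safe strategy. Their \emph{unconstrained} algorithm already updates one action at a time at powers of two. We observe that this schedule also works for randomized strategies, and that it makes a sequential coupling unnecessary.

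Rounding on a randomly shifted grid is due to \citet{impagliazzo}; one shift serves many means in, \emph{e.g.}, \citet{kalavasis}. For unconstrained MABs, replicable algorithms based on elimination were given by \citet{esfandiari}, \citet{komiyama}, and \citet{deb}. The last work uses replicable vector mean estimation to obtain a better dependence on $K$ than our warm-up result, and we do not claim that \eqref{eq:ours} is optimal in $m$ or $K$. Drawing all observations in advance is a standard device \citep[Section~4.6]{lattimore}, also adopted by \citet{deb}.

On the side of constraints, the optimistic linear program and its analysis are standard \citep{agrawal,efroni,gangrade}, and our Lemmas~\ref{lem:optimism} and~\ref{lem:sum} have counterparts in \citet{bollini}. Hard constraints with a known safe action were studied by \citet{pacchiano}, and \citet{stradi} mix an optimistic policy with a safe one. The idea of charging the price of safety to the confidence width of the strategy \emph{actually played} appears in the work of \citet{hutchinson} on linear bandits. \citet[Section~3.3]{zuo} apply it to mixtures of policies in constrained MDPs. Lemma~\ref{lem:mix} is a version of this idea. Neither of these two works considers replicability.

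\section{Preliminaries}

We recall the model of \citet{bollini} and state the two inequalities that we use.

\subsection{Constrained MABs}

Let $K,T\ge2$ and $m\ge0$. Write $[n]=\{1,\dots,n\}$, and let $\Delta_K$ be the set of probability vectors on $[K]$. In round $t\in[T]$, the learner picks a \emph{strategy} $\vx_t\in\Delta_K$ and plays an action $a_t\sim\vx_t$. It observes a vector in $[0,1]^{m+1}$, drawn afresh from a distribution that depends only on $a_t$. Coordinate $0$ is the reward and coordinates $1,\dots,m$ are the costs. We denote by $\vg_i(a)$ the unknown mean of coordinate $i$ under action $a$, and we also write $\vr\coloneqq\vg_0$. The number of plays of $a$ before round $t$ is $N_t(a)$.

Given known thresholds $\alpha_i\in[0,1]$, a strategy $\vx$ is \emph{safe} if $\vg_i^\top\vx\le\alpha_i$ for all $i\in[m]$. Safe strategies are assumed to exist, and $\vx^\star$ denotes one with the largest expected reward. The \emph{regret} is
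\[
R_T\coloneqq\sum_{t\in[T]}\vr^\top(\vx^\star-\vx_t).
\]

\paragraph{Soft Constraints} Here unsafe strategies are allowed, but the learner must also control the \emph{violation}
\[
V_T\coloneqq\max_{i\in[m]}\sum_{t\in[T]}\max\{0,\vg_i^\top\vx_t-\alpha_i\}.
\]

\paragraph{Hard Constraints} Here, with high probability, all of $\vx_1,\dots,\vx_T$ must be safe. In this setting only, we make the following assumption.

\begin{assumption}\label{ass:slater}
The learner is given $\vx^\diamond\in\Delta_K$ and $\lambda\in(0,1]$ such that $\vg_i^\top\vx^\diamond\le\alpha_i-\lambda$ for all $i\in[m]$.
\end{assumption}

\citet{bollini} give the learner a strategy of largest margin $\lambda_{\min}>0$, together with its costs. This implies Assumption~\ref{ass:slater} with $\lambda=\lambda_{\min}$.

\subsection{Replicability in Learning}

An algorithm is a deterministic function of its observations and of a random \emph{seed} $\xi$.

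\begin{definition}[$\rho$-Replicable algorithm]
Run an algorithm twice on one instance, with a common seed and independent observations. The algorithm is \emph{$\rho$-replicable} if, on every instance, the two sequences $(\vx_1,\dots,\vx_T)$ are equal with probability at least $1-\rho$ over the seed and the observations.
\end{definition}

Our seed consists of independent variables $u,v_1,\dots,v_T$, uniform on $[0,1)$. The variable $u$ is used for rounding. The action $a_t$ is the least $a$ such that $\vx_t(1)+\dots+\vx_t(a)>v_t$, so equal strategies give equal actions.

We generate the observations in advance. Each action $a$ has a \emph{stack}, an infinite i.i.d.\ sequence of draws from its distribution, and the $n$-th play of $a$ reveals the $n$-th draw. The stacks of different actions and of different runs are independent of each other and of $\xi$. This does not change the law of the interaction. We write $\bar g_{i,n}(a)$ for the average of coordinate $i$ over the first $n$ draws in the stack of $a$. It is defined even if $a$ is never played.

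\subsection{Concentration Inequalities}

Let $\tau>0$. If $Y_1,\dots,Y_n\in[0,1]$ are i.i.d., then Hoeffding's inequality \citep[Section~2]{hoeffding} states that
\begin{equation}\label{eq:hoeffding}
\PP\Big(\max_{k\le n}\Big|\sum_{j\le k}(Y_j-\EE Y_j)\Big|\ge\tau\Big)\le2e^{-2\tau^2/n}.
\end{equation}
The maximum over $k$ is needed only for Section~\ref{sec:original}. If $D_1,\dots,D_T$ are martingale differences with $|D_t|\le C$, then Azuma's inequality \citep{azuma} states that
\begin{equation}\label{eq:azuma}
\PP\Big(\sum_{t\in[T]}D_t\ge\tau\Big)\le e^{-\tau^2/(2TC^2)}.
\end{equation}

\section{Warm-Up: Unconstrained MABs}\label{sec:warm}

This section builds the estimates used in all three settings and applies them to the case $m=0$. We fix $\rho,\delta\in(0,1)$. The proofs are in Appendix~\ref{app:warm}.

\subsection{Beyond Epochs}

Let $L\coloneqq\lceil\log_2T\rceil$, so that $\cN\coloneqq\{1,2,4,\dots,2^{L-1}\}$ is the set of powers of two below $T$. Let $Q\coloneqq(m+1)KL$. The \emph{table} of a run consists of the $Q$ numbers
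\begin{equation}\label{eq:table}
M_{i,n}(a)\coloneqq\epsilon_n\left\lfloor\frac{\bar g_{i,n}(a)}{\epsilon_n}+u\right\rfloor,
\qquad\text{where }\epsilon_n\coloneqq\frac{Q}{\rho\sqrt n},
\end{equation}
for $0\le i\le m$, $n\in\cN$, and $a\in[K]$. It depends on the stacks and on $u$, but not on the decisions of the learner.

\begin{lemma}\label{lem:table}
With probability at least $1-\rho$, two runs have the same table.
\end{lemma}

The reason is that two copies of $\bar g_{i,n}(a)$ are less than $1/\sqrt n$ apart on average. A random grid of spacing $\epsilon_n$ therefore separates them with probability at most $\rho/Q$.

\subsection{Algorithm}

Algorithm~\ref{alg:main} reads each entry of the table as soon as the corresponding draws have been observed. It picks strategies through a \emph{rule}, by which we mean any deterministic measurable map from estimates and confidence widths to $\Delta_K$. Only the rule changes from one setting to the next. The widths are scaled by
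\begin{equation}\label{eq:C}
C\coloneqq\frac{\sqrt2\,Q}{\rho}+\sqrt{\ln\frac{4Q}{\delta}}.
\end{equation}

\begin{algorithm}[!htp]
\caption{Learning from a rounded table}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $K$, $m$, $\rho$, $\delta$, seed $\xi$, rule $\Phi$
\State $\hg_i(a)\gets0$ and $\vz(a)\gets C$ for all $0\le i\le m$ and $a\in[K]$
\For{$t=1,\dots,T$}
  \State $\vx_t\gets\Phi(\hg_0,\dots,\hg_m,\vz)$
  \State Play $a_t\sim\vx_t$ using $v_t$, observe the feedback, and set $n\gets N_{t+1}(a_t)$
  \If{$n\in\cN$}
    \State $\hg_i(a_t)\gets M_{i,n}(a_t)$ for all $0\le i\le m$, and $\vz(a_t)\gets C/\sqrt{2n}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\hg_{t,i}$ and $\vz_t$ be the values passed to the rule in round $t$, and let $\hr_t\coloneqq\hg_{t,0}$. The \emph{clean event} is
\[
\cE\coloneqq\big\{\,|\hg_{t,i}(a)-\vg_i(a)|\le\vz_t(a)\ \text{ for all }t\in[T],\ 0\le i\le m,\ a\in[K]\,\big\}.
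\]

\begin{lemma}\label{lem:properties}
For every rule, Algorithm~\ref{alg:main} has the following properties:
\begin{enumerate}
\item[\textnormal{(P1)}] it is $\rho$-replicable;
\item[\textnormal{(P2)}] $0\le\vz_t(a)\le C/\sqrt{N_t(a)+1}$ for all $t\in[T]$ and $a\in[K]$;
\item[\textnormal{(P3)}] $\PP(\cE)\ge1-\delta/2$.
\end{enumerate}
\end{lemma}

From now on, these three properties are all that we use about the estimates. For $m=0$, we take the UCB rule \citep{auer}, which plays the least action maximizing $\hr_t(a)+\vz_t(a)$.

\begin{theorem}\label{th:unconstrained}
Let $m=0$ and $\Delta(a)\coloneqq\max_{b\in[K]}\vr(b)-\vr(a)$. Algorithm~\ref{alg:main} with the UCB rule is $\rho$-replicable and, with probability at least $1-\delta$,
\[
R_T\le\min\Bigg\{\sum_{a:\Delta(a)>0}\frac{4C^2}{\Delta(a)},\ 2C\sqrt{KT}\Bigg\}.
\]
\end{theorem}

Here $C=\mathcal O\big(\rho^{-1}K\log T+\sqrt{\log(1/\delta)}\big)$, so we recover both rates of \citet[Section~3]{bollini}.

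\section{Replicability in MABs with Soft Constraints}\label{sec:soft}

Now let $m\ge1$. Replicability is already settled by (P1), so it remains to choose a rule with small regret and violation. The proofs are in Appendix~\ref{app:soft}.

\subsection{Algorithm}

The \emph{soft rule} plays $\vx_t=\tx_t$, where
\begin{equation}\label{eq:lp}
\tx_t\in\argmax_{\vx\in\Delta_K}\ (\hr_t+\vz_t)^\top\vx
\quad\text{s.t.}\quad(\hg_{t,i}-\vz_t)^\top\vx\le\alpha_i\quad\forall i\in[m].
\end{equation}
Ties are broken lexicographically, and $\tx_t$ is uniform if the program is infeasible. The program changes at most $KL$ times during a run. A single quantity,
\[
e_t\coloneqq2\vz_t^\top\tx_t,
\]
bounds both the regret and the violation of its solution.

\begin{lemma}\label{lem:optimism}
On $\cE$, Program~\eqref{eq:lp} is feasible in every round $t$. Moreover, $\vr^\top(\vx^\star-\tx_t)\le e_t$ and $\vg_i^\top\tx_t-\alpha_i\le e_t$ for all $i\in[m]$.
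\end{lemma}

The widths of the strategies that are actually played have a small sum, however those strategies are chosen.

\begin{lemma}\label{lem:sum}
For every rule, with probability at least $1-\delta/2$,
\[
\sum_{t\in[T]}\vz_t^\top\vx_t\le W\coloneqq C\Big(2\sqrt{KT}+\sqrt{2T\ln(2/\delta)}\Big).
\]
\end{lemma}

Together, the two lemmas give the first part of the main result.

\begin{theorem}\label{th:soft}
Let $\rho,\delta\in(0,1)$. Algorithm~\ref{alg:main} with the soft rule is $\rho$-replicable and, with probability at least $1-\delta$,
\[
\max\{R_T,V_T\}\le2W=\tO\left(\frac{\log(1/\delta)}{\rho}\,mK\sqrt{KT}\right).
\]
\end{theorem}

Since $1/\rho<1/(\rho-2\delta)$ whenever $2\delta<\rho$, this improves on \eqref{eq:original} by a factor of $K$ over the whole original range of parameters.

\section{Replicability in MABs with Hard Constraints}\label{sec:hard}

We now work under Assumption~\ref{ass:slater}. The proofs are in Appendix~\ref{app:hard}.

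\subsection{Algorithm}

On $\cE$, the strategy $\tx_t$ exceeds each threshold by at most $e_t$, while $\vx^\diamond$ stays below it by at least $\lambda$. The \emph{hard rule} weights the two strategies so that these amounts cancel:
\begin{equation}\label{eq:mix}
\vx_t=\frac{\tx_t+s_t\vx^\diamond}{1+s_t},\qquad s_t\coloneqq\frac{e_t}{\lambda}.
\end{equation}
A large $s_t$ dilutes the exploration of $\tx_t$. However, the same factor $1/(1+s_t)$ appears in the regret of the round, so the rounds with large $s_t$ need no separate treatment.

\begin{lemma}\label{lem:mix}
Let $0\le s\le e_t/\lambda$ and $\vx=(\tx_t+s\vx^\diamond)/(1+s)$. On $\cE$,
\[
\vr^\top(\vx^\star-\vx)\le2\left(1+\frac1\lambda\right)\vz_t^\top\vx,
\]
and $\vx$ is safe if $s=e_t/\lambda$.
\end{lemma}

Lemma~\ref{lem:sum} bounds the sum of the right-hand sides, which gives the second part of the main result.

\begin{theorem}\label{th:hard}
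Let $\rho,\delta\in(0,1)$. Under Assumption~\ref{ass:slater}, Algorithm~\ref{alg:main} with the hard rule is $\rho$-replicable. With probability at least $1-\delta$, all of $\vx_1,\dots,\vx_T$ are safe and
\[
R_T\le2\left(1+\frac1\lambda\right)W=\tO\left(\frac{\log(1/\delta)}{\lambda\rho}\,mK\sqrt{KT}\right).
\]
\end{theorem}

Taking $\lambda=\lambda_{\min}$ gives the guarantee of \citet[Section~5]{bollini}, with one factor of $K$ fewer and without the additive term.

\section{The Original Algorithms}\label{sec:original}

\citet{bollini} state their constrained theorems for the specific algorithms \debS{} and \debH{}. Since Sections~\ref{sec:soft} and~\ref{sec:hard} rest only on (P1)--(P3), those statements need just one more lemma. Appendix~\ref{app:original} recalls the algorithms, specifies how we read a few misprints in their pseudocode, and gives the proofs.

\begin{lemma}\label{lem:original}
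Let $0<2\delta<\rho<1$. Both \debS{} and \debH{} satisfy \textnormal{(P1)--(P3)} with $C$ replaced by
\[
C'\coloneqq\frac{4KQ}{\rho-2\delta}\sqrt{\ln\frac{4KQ}{\delta}}.
\]
\end{lemma}

Let $W'$ be $W$ with $C'$ in place of $C$. It is bounded by \eqref{eq:original}.

\begin{theorem}\label{th:original}
Let $0<2\delta<\rho<1$. Both algorithms are $\rho$-replicable. With probability at least $1-\delta$, \debS{} satisfies $\max\{R_T,V_T\}\le2W'$. With probability at least $1-\delta$, \debH{} is safe in every round and satisfies $R_T\le2(1+1/\lambda_{\min})W'$.
\end{theorem}

\newpage
\appendix

\section{Proofs Omitted from Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
For every real $p$ we have $\EE\lfloor p+u\rfloor=p$. So, for $p\le q$, the difference $\lfloor q+u\rfloor-\lfloor p+u\rfloor$ is a nonnegative integer with mean $q-p$. Hence, for all real $p$ and $q$,
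\begin{equation}\label{eq:floor}
\PP\big(\lfloor p+u\rfloor\ne\lfloor q+u\rfloor\big)\le|p-q|.
\end{equation}
Fix an entry $(i,n,a)$, and let $Y,Y'$ be the values of $\bar g_{i,n}(a)$ in the two runs. They are i.i.d., independent of $u$, and have variance at most $1/(4n)$. By \eqref{eq:floor} and the Cauchy--Schwarz inequality, the tables differ at this entry with probability at most
\[
\frac{\EE|Y-Y'|}{\epsilon_n}\le\frac{1}{\epsilon_n\sqrt{2n}}\le\frac{\rho}{Q}.
\]
Summing over the $Q$ entries proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:properties}]
(P1) The sequence $(\vx_1,\dots,\vx_T)$ is a function of the table and the seed, so Lemma~\ref{lem:table} applies.

(P2) If $N_t(a)=0$, then $\vz_t(a)=C$. Otherwise $\vz_t(a)=C/\sqrt{2n}$, where $n$ is the largest power of two not exceeding $N_t(a)$, and so $2n\ge N_t(a)+1$.

(P3) The initial estimates have error at most $1\le C$. By \eqref{eq:hoeffding} and a union bound over the $Q$ entries, with probability at least $1-\delta/2$ they all satisfy $|\bar g_{i,n}(a)-\vg_i(a)|\le\sqrt{\ln(4Q/\delta)/(2n)}$. Rounding moves a mean by at most $\epsilon_n$, so in this case
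\[
|M_{i,n}(a)-\vg_i(a)|\le\frac{Q}{\rho\sqrt n}+\sqrt{\frac{\ln(4Q/\delta)}{2n}}=\frac{C}{\sqrt{2n}}.
\]
This is the width that the algorithm attaches to $M_{i,n}(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unconstrained}]
Replicability is (P1). By (P3), it suffices to bound the regret on $\cE$. There, $\max_b\vr(b)\le\hr_t(a_t)+\vz_t(a_t)\le\vr(a_t)+2\vz_t(a_t)$. Let $n_a\coloneqq N_{T+1}(a)$. If $n_a\ge1$, applying (P2) at the last play of $a$ gives $\Delta(a)\sqrt{n_a}\le2C$. Thus, when $\Delta(a)>0$, the term $n_a\Delta(a)$ is at most both $4C^2/\Delta(a)$ and $2C\sqrt{n_a}$. Finally, $R_T=\sum_an_a\Delta(a)$ and $\sum_a\sqrt{n_a}\le\sqrt{KT}$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:soft}}\label{app:soft}

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
On $\cE$ we have $(\hg_{t,i}-\vz_t)^\top\vx^\star\le\vg_i^\top\vx^\star\le\alpha_i$, so $\vx^\star$ is feasible for \eqref{eq:lp}. The optimality and the feasibility of $\tx_t$ then give, respectively,
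\begin{gather*}
\vr^\top\vx^\star\le(\hr_t+\vz_t)^\top\vx^\star\le(\hr_t+\vz_t)^\top\tx_t\le\vr^\top\tx_t+e_t,\\
\vg_i^\top\tx_t\le(\hg_{t,i}+\vz_t)^\top\tx_t=(\hg_{t,i}-\vz_t)^\top\tx_t+e_t\le\alpha_i+e_t.\qedhere
\end{gather*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
By (P2) and the Cauchy--Schwarz inequality,
\[
\sum_{t\in[T]}\vz_t(a_t)\le\sum_{a\in[K]}\sum_{n=1}^{N_{T+1}(a)}\frac{C}{\sqrt n}\le2C\sum_{a\in[K]}\sqrt{N_{T+1}(a)}\le2C\sqrt{KT}.
\]
Condition on the stacks and on all of the seed except $v_t,\dots,v_T$. Then $\vz_t$ and $\vx_t$ are fixed and $a_t\sim\vx_t$. Hence the variables $D_t\coloneqq\vz_t^\top\vx_t-\vz_t(a_t)$ are martingale differences, and $|D_t|\le C$ by (P2). By \eqref{eq:azuma}, their sum is at most $C\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:soft}]
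Replicability is (P1). By (P3) and Lemma~\ref{lem:sum}, with probability at least $1-\delta$ both $\cE$ and $\sum_t\vz_t^\top\vx_t\le W$ hold. Since $\vx_t=\tx_t$, Lemma~\ref{lem:optimism} then gives $\max\{R_T,V_T\}\le\sum_te_t\le2W$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We use Lemma~\ref{lem:optimism} together with $\vr^\top(\vx^\star-\vx^\diamond)\le1$, then $s\le e_t/\lambda$, and finally the coordinatewise inequality $\tx_t/(1+s)\le\vx$:
\[
\vr^\top(\vx^\star-\vx)\le\frac{e_t+s}{1+s}\le\left(1+\frac1\lambda\right)\frac{2\vz_t^\top\tx_t}{1+s}\le2\left(1+\frac1\lambda\right)\vz_t^\top\vx.
\]
By Lemma~\ref{lem:optimism} and Assumption~\ref{ass:slater}, every $i\in[m]$ satisfies
\[
\vg_i^\top\vx-\alpha_i\le\frac{e_t-s\lambda}{1+s},
\]
and the right-hand side vanishes for $s=e_t/\lambda$.
\end{proof}

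\begin{proof}[Proof of Theorem~\ref{th:hard}]
Replicability is (P1). By (P3) and Lemma~\ref{lem:sum}, with probability at least $1-\delta$ both $\cE$ and $\sum_t\vz_t^\top\vx_t\le W$ hold. Apply Lemma~\ref{lem:mix} with $s=s_t$ and sum over $t$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:original}}\label{app:original}

\paragraph{The Algorithms} Set
\[
\delta'\coloneqq\frac{\delta}{2KQ},\qquad\rho'\coloneqq\frac{\rho}{2KQ},\qquad\eta\coloneqq\rho'-2\delta',\qquad c\coloneqq\frac{\sqrt{2\ln(2/\delta')}}{\eta}.
\]
Then $0<\eta\le1/8$, $c\ge1/\eta$, and $C'=\sqrt2\,c$. Both algorithms store counters $\widetilde N(a)$, initially zero. A \emph{refresh} occurs at the start of round $t$ if $N_t(a)\ge\max\{2\widetilde N(a),1\}$ for some $a$. It sets $\widetilde N\gets N_t$ and recomputes all estimates. The widths are then $\vz_t(a)=c/\sqrt{\max\{\widetilde N(a),1\}}$.

An action with no samples has all its estimates equal to $1/2$. An estimate from $n\ge1$ samples is obtained by a \emph{call} to the rounding procedure of \citet{impagliazzo}, with accuracy $c/\sqrt n$. The $j$-th call uses its own independent shift $u_j$, uniform on $[0,1)$ and included in the seed. It divides $[0,1]$ into the cells on which $z\mapsto\lfloor z/w_n+u_j\rfloor$ is constant, where
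\[
w_n\coloneqq\frac{2c}{(1+\eta)\sqrt n},
\]
and returns the midpoint of the cell containing $\bar g_{i,n}(a)$.

\debS{} follows the soft rule. \debH{} knows the margins $\mu_i\coloneqq\alpha_i-\vg_i^\top\vx^\diamond\ge\lambda_{\min}$ and plays $\vx_t=\sigma_t\vx^\diamond+(1-\sigma_t)\tx_t$, where
\[
\sigma_t\coloneqq\max_{i\in[m]}\frac{z_{t,i}}{z_{t,i}+\mu_i},\qquad
z_{t,i}\coloneqq\max\Big\{0,\ \min\big\{(\hg_{t,i}+\vz_t)^\top\tx_t,1\big\}-\alpha_i\Big\}.
\]

This description resolves the following points in the pseudocode of \citet{bollini}. Their transcription of the rounding procedure has $\delta$ where the accuracy should be, so we use the procedure that they cite. For \debH{} we follow their proofs, in which $\delta'$ and $\rho'$ are as above and the mixing weight involves the margins of $\vx^\diamond$. We compute the first strategy by the same formulas as the later ones.

\begin{proof}[Proof of Lemma~\ref{lem:original}]
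(P1) When an action triggers a refresh for the $k$-th time, its counter lies in $[2^{k-1},T)$. So every run has at most $KL$ refreshes and at most $KQ$ calls.

Define a \emph{reference run}, with the same seed, in which each call rounds the true mean $\vg_i(a)$ instead of $\bar g_{i,n}(a)$. This run depends on the seed alone. Whether it makes a $j$-th call, and the indices $(i,n,a)$ of that call, are determined by $v_1,\dots,v_T,u_1,\dots,u_{j-1}$. These variables are independent of $u_j$ and of the stacks. Conditionally on them, \eqref{eq:floor} shows that $\bar g_{i,n}(a)$ and $\vg_i(a)$ fall in different cells of that call with probability at most
\[
\frac{\EE|\bar g_{i,n}(a)-\vg_i(a)|}{w_n}\le\frac{1}{2w_n\sqrt n}=\frac{1+\eta}{4c}\le\eta\le\rho'.
\]
A real run can first depart from the reference run only at such a call. It thus equals the reference run with probability at least $1-KQ\rho'=1-\rho/2$. Two real runs both equal it with probability at least $1-\rho$.

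(P2) After the test for a refresh in round $t$, every action satisfies $N_t(a)+1\le2\max\{\widetilde N(a),1\}$.

(P3) Estimates without samples have error at most $1/2\le c$. Let $b\coloneqq\sqrt{\ln(2/\delta')}$, and fix $i$, $a$, and $k\in\cN$. By \eqref{eq:hoeffding} with $2k$ terms and $\tau=b\sqrt k$, the probability that $|\bar g_{i,n}(a)-\vg_i(a)|>b/\sqrt n$ for some $n\in[k,2k)$ is at most $2e^{-b^2}=\delta'$. These intervals cover all $1\le n<T$. So, with probability at least $1-Q\delta'\ge1-\delta/2$, every estimate from $n\ge1$ samples has error at most
\[
\frac{w_n}{2}+\frac{b}{\sqrt n}=\frac{c}{\sqrt n}\left(\frac{1}{1+\eta}+\frac{\eta}{\sqrt2}\right)\le\frac{c}{\sqrt n},
\]
where the last step uses $1+\eta\le\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:original}]
By Lemma~\ref{lem:original}, both algorithms are $\rho$-replicable, and Lemmas~\ref{lem:optimism}, \ref{lem:sum}, and~\ref{lem:mix} hold for them with $W'$ in place of $W$. For \debS{}, the proof of Theorem~\ref{th:soft} applies unchanged.

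For \debH{}, write $\vx_t=(\tx_t+s\vx^\diamond)/(1+s)$ with $s=\sigma_t/(1-\sigma_t)=\max_iz_{t,i}/\mu_i$. On $\cE$, the last display in the proof of Lemma~\ref{lem:optimism} and the bound $\vg_i^\top\tx_t\le1$ give
\[
\vg_i^\top\tx_t-\alpha_i\le z_{t,i}\le e_t.
\]
The first inequality yields $(1+s)(\vg_i^\top\vx_t-\alpha_i)\le z_{t,i}-s\mu_i\le0$, so $\vx_t$ is safe. The second yields $s\le e_t/\lambda_{\min}$, so Lemmas~\ref{lem:mix} and~\ref{lem:sum} bound the regret as in the proof of Theorem~\ref{th:hard}.
\end{proof}

\end{document}
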